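# Exact Thresholds for Uniqueness of Price Equilibrium under the Nested Logit Model with Product-Differentiated Price Sensitivities

Claude

*Autonomous unpublished manuscript*

We consider price competition among two or more multi-product firms under the Nested Logit model, where each nest belongs to one firm and each product has its own price sensitivity. Gallego and Wang gave sufficient conditions for a unique pure Nash equilibrium, for identical firms or within a region of prices. We give a necessary and sufficient condition for the equilibrium to be unique *for all qualities and costs*. It involves only the two firms with the largest *curvature index*. Under this condition we also find the exact worst-case asymptotic rate of the tatonnement process.

When each firm owns one nest, with coefficient $\gamma<2$ and ratio $\kappa$ of largest to smallest sensitivity, the condition is $\kappa\le(\sqrt2+\sqrt\gamma)/(\sqrt2-\sqrt\gamma)$. For the Multinomial Logit model this is $\kappa\le3+2\sqrt2$. In this one-nest setting, a second exact threshold decides whether the number of equilibria is bounded independently of the numbers of firms and products. The worst-case ratio between a firm's profits at two equilibria is $\exp(\min\{1,2-\gamma\}\kappa+O(\log\kappa))$ for fixed $\gamma$.

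*Key words:* multi-product pricing; Nested Logit model; price competition; multiple equilibria; tatonnement

---

## 1. Introduction

A model of price competition is used to predict how prices respond to changes in costs, qualities or ownership. Such predictions are hard to interpret if the model has several equilibria. This paper asks how widely the price sensitivities within a firm can vary before the Nested Logit (NL) model loses its guarantee of a unique equilibrium.

Uniqueness is well understood when they do not vary. Milgrom and Roberts (1990) and Gallego et al. (2006) treat single-product firms. Konovalov and Sándor (2010) treat multi-product firms under the Multinomial Logit (MNL) model with a common sensitivity. Li and Huh (2011) treat the NL model with one nest and one sensitivity per firm. Morrow and Skerlos (2010) prove existence under logit demand with general utilities.

Nocke and Schutz (2018) give sufficient conditions for uniqueness in a large class of aggregative pricing games. In the logit member of their class, a product's demand is its choice probability times its price sensitivity. Their game therefore differs from the unit-demand game once sensitivities differ within a firm.

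The closest work is Gallego and Wang (2012), whose numbering we use. They allow product-differentiated sensitivities and show that the game with one nest per firm reduces to a log-supermodular game in *adjusted markups*. Their Condition 1 makes each firm's profit uni-modal. Their Condition 2 gives uniqueness when the firms are identical. For other games, their Condition 3 gives uniqueness and convergence of tatonnement within a region where diagonal dominance and a log-concavity property hold. Recent uniqueness results for general demand also use dominance conditions (Chen et al. 2026). Rayfield et al. (2015) and Pham and Mai (2026) develop the NL model with product-differentiated sensitivities further, for a single seller. To our knowledge, no exact uniqueness condition was known for this game.

We assign to each firm a curvature index $\chi_i$ that depends only on its sensitivities and nest coefficients. We show that the equilibrium is unique for all qualities and costs if and only if $\chi_i\chi_j\le4$ for all $i\ne j$. The firms may be asymmetric and may own several nests. We also give the exact condition for identical firms, and the exact condition for uniqueness among equilibria whose total market share is below a given level. The necessity statements hold for every fixed choice of sensitivities and nest coefficients, so no condition on these parameters alone can improve on ours. For one-nest firms with a common nest coefficient, we then determine when the number of equilibria is bounded and how far apart they can be.

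Section 2 reduces the game to one equation and defines the index. Section 3 treats uniqueness and tatonnement, Section 4 treats multiple equilibria, and Section 5 concludes. Appendix A contains a small example and Appendix B contains the proofs.

## 2. Nested Logit Model

There are $n\ge2$ firms, and firm $i$ owns all products in a nonempty finite set $N_i$ of nests. Nest $l$ has coefficient $\gamma_l>0$ and finitely many products. Its product $k$ has quality $\alpha_{lk}$, cost $c_{lk}$, sensitivity $\beta_{lk}>0$ and price $p_{lk}\in\mathbb R$. Let

$$S_l=\sum_k e^{\alpha_{lk}-\beta_{lk}p_{lk}},\qquad q_{k|l}=\frac{e^{\alpha_{lk}-\beta_{lk}p_{lk}}}{S_l},\qquad A_i=\sum_{l\in N_i}S_l^{\gamma_l},\qquad H=1+\sum_iA_i .$$

Firm $i$ has attraction $A_i$ and market share $Q_i=A_i/H$, and the no-purchase probability is $1/H$. The firm's profit is $T_i/H$, where

$$T_i=\sum_{l\in N_i}S_l^{\gamma_l}\sum_k(p_{lk}-c_{lk})q_{k|l}.$$

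The MNL model has all $\gamma_l=1$. Throughout, *equilibrium* means pure Nash equilibrium.

### 2.1. Best Responses

Following Gallego and Wang, nest $l$ has *adjusted markup* $\theta_l$ if $p_{lk}=c_{lk}+1/\beta_{lk}+\theta_l$ for all $k$. In that case $S_l=\sum_ke^{\tilde\alpha_{lk}-\beta_{lk}\theta_l}$, where $\tilde\alpha_{lk}=\alpha_{lk}-\beta_{lk}c_{lk}-1$. We also use their quantities

$$w_l=\sum_k\frac{q_{k|l}}{\beta_{lk}},\qquad v_l=\sum_k\beta_{lk}q_{k|l},\qquad \Phi_l(\theta_l)=\theta_l+\Big(1-\frac1{\gamma_l}\Big)w_l(\theta_l).$$

Let $x_l=S_l^{\gamma_l}/A_i$ for $l\in N_i$, and let $W_i=\sum_{l\in N_i}x_lw_l/\gamma_l$. As in fractional programming (Dinkelbach 1967), define

$$F_i(\phi)=\max_{\mathbf p_i}\,\{T_i-\phi A_i\},\qquad\phi\in\mathbb R. \tag{1}$$

This function is convex. Let $\mathcal A_i(\phi)=-\partial F_i(\phi)$, which is a single point unless $F_i$ has a kink at $\phi$.

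**Lemma 1.** *(a) The maximum in (1) is attained. Every maximizer has adjusted markups with $\Phi_l(\theta_l)=\phi$ and satisfies $F_i(\phi)=A_iW_i$. The endpoints of $\mathcal A_i(\phi)$ are the smallest and largest attractions of maximizers.*

*(b) Let $B_i=1+\sum_{j\ne i}A_j$. The optimal profit of firm $i$ is the unique $\phi>0$ with $F_i(\phi)=\phi B_i$. Its best responses are the maximizers in (1) at that $\phi$.*

*(c) For each $H>0$ there is a unique pair $(\phi,a)=(\phi_i(H),a_i(H))$ with $\phi>0$, $a\in\mathcal A_i(\phi)$ and $H=a+F_i(\phi)/\phi$. The function $\phi_i$ is nonincreasing, and $a_i$ is continuous, bounded and strictly increasing.*

The function $a_i$ is the fitting-in function of aggregative games (Selten 1970, Nocke and Schutz 2018), with the gaps caused by kinks filled in. Define

$$E(H)=H-\sum_ia_i(H).$$

Then $E(1)<1$, and $E(H)\to\infty$ as $H\to\infty$. We call a solution of $E(H)=1$ a *root*.

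**Lemma 2.** *(a) At every equilibrium, $H$ is a root, $A_i=a_i(H)$, and firm $i$ earns $\phi_i(H)=W_iQ_i/(1-Q_i)$.*

*(b) If the maximizer in (1) is unique for all $i$ and $\phi$, then roots and equilibria correspond one to one.*

*(c) If $H'<H''$ and $E(H')<1<E(H'')$, then some equilibrium has $H\in(H',H'')$. In particular, an equilibrium exists.*

### 2.2. The Curvature Index

A *mix* of firm $i$ is a choice of strictly positive probability vectors $(x_l)_{l\in N_i}$ and $(q_{k|l})_k$, $l\in N_i$. It describes how the firm's sales divide among its products. A mix determines

$$D_l=1-(1-\gamma_l)w_lv_l,$$

and we call it *proper* if $D_l>0$ for all $l\in N_i$. For a proper mix let

$$r_i=\Big(\sum_{l\in N_i}\frac{x_lw_l}{\gamma_l}\Big)\Big(\sum_{l\in N_i}\frac{x_l\gamma_l^2v_l}{D_l}\Big). \tag{2}$$

We will see that $r_i=F_iF_i''/(F_i')^2$. The *curvature index* $\chi_i\in[1,\infty]$ is the supremum of $r_i$ over proper mixes. Write

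$$\delta(\kappa)=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

**Proposition 1.** *(a) Proper mixes exist. If $\chi_i<\infty$, every mix is proper.*

*(b) Suppose firm $i$ owns one nest, with coefficient $\gamma_i$ and ratio $\kappa_i$ of largest to smallest sensitivity. Then $\chi_i=\gamma_i/(\gamma_i-\delta(\kappa_i))$ if $\delta(\kappa_i)<\gamma_i$, and $\chi_i=\infty$ otherwise.*

*(c) Suppose each nest $l\in N_i$ has a single sensitivity $\beta_l$. Then $\chi_i=1/(1-\delta(\hat\kappa_i))$, where $\hat\kappa_i=\max_{l\in N_i}\gamma_l\beta_l/\min_{l\in N_i}\gamma_l\beta_l$.*

Call a firm *regular* if $D_l\ge0$ for all its nests and mixes. Let $u(Q)=Q^2/(1-Q)$. Part (b) of the next lemma is a version of the share inversion of Berry (1994).

**Lemma 3.** *Let firm $i$ be regular.*

*(a) The maximizer in (1) is unique. If its mix at $\phi_i(H)$ is proper, then $a_i$, $\phi_i$ and the maximizer are smooth near $H$, and*

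$$a_i'(H)=\frac{y_i}{1+y_i},\qquad \frac{d\log\phi_i}{d\log H}=-\frac1{1+y_i},\qquad\text{where } y_i=r_i\,u\big(a_i(H)/H\big). \tag{3}$$

*(b) Given any costs, any mix, $H>0$ and $Q\in(0,1)$, there are qualities for which $a_i(H)=QH$ and the maximizer at $\phi_i(H)$ has that mix.*

## 3. Oligopolistic Competition

In this section we fix the ownership of nests, the nest coefficients and the sensitivities. Let

$$\chi=\max_{i\ne j}\sqrt{\chi_i\chi_j}.$$

### 3.1. Uniqueness of Equilibrium

By (3), a firm's best-response attraction has slope $y_i$ with respect to each rival's attraction. A large firm can have an arbitrarily large slope. After the matrix of slopes is symmetrized, however, its row sums are controlled by those of a duopoly with equal shares.

**Lemma 4.** *Let $Q_i>0$ with $s=\sum_iQ_i<1$. Let $y_i=r_iu(Q_i)$, where $r_i>0$ and $r_ir_j\le\chi^2$ for $i\ne j$. Let $M$ have zero diagonal and off-diagonal entries $\sqrt{y_iy_j}$. Its spectral radius satisfies*

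$$\lambda(M)\le\chi\max_i\sqrt{u(Q_i)u(s-Q_i)}\le\frac{\chi s^2}{4-2s}. \tag{4}$$

*If $\lambda(M)<1$, then $\sum_iy_i/(1+y_i)<1$.*

**Theorem 1.** *(a) The game has exactly one equilibrium for all qualities and costs if and only if $\chi\le2$. If $2<\chi<\infty$, some qualities give at least three equilibria.*

*(b) More generally, let $s\in(0,1]$. The game has, for all qualities and costs, at most one equilibrium with total market share below $s$ if and only if $\chi s^2\le4-2s$.*

Proposition 1(b) turns this into a closed form.

**Corollary 1.** *Suppose each firm owns one nest. The equilibrium is unique for all qualities and costs if and only if $\delta(\kappa_i)<\gamma_i$ for all $i$ and*

$$\Big(1-\frac{\delta(\kappa_i)}{\gamma_i}\Big)\Big(1-\frac{\delta(\kappa_j)}{\gamma_j}\Big)\ge\frac14\qquad\text{for all } i\ne j.$$

*If all firms have the same $\gamma$ and $\kappa$, this says that $\gamma\ge2$ or $\kappa\le(\sqrt2+\sqrt\gamma)/(\sqrt2-\sqrt\gamma)$.*

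Under the MNL model the threshold is $3+2\sqrt2\approx5.83$, and Appendix A exhibits three equilibria at $\kappa=6$. If only one firm has unequal sensitivities, its threshold is $7+4\sqrt3\approx13.93$. By Proposition 1(c), firms that own several nests can have multiple equilibria even if each nest has a single sensitivity.

Part (b) of the theorem can be compared with the regional result of Gallego and Wang. In an MNL market with all sensitivities in $[1,\kappa]$, their explicit criterion (23) requires a total share below $1/\kappa$. The exact worst-case level is asymptotic to $4/\sqrt\kappa$. At $\kappa=10$ the two levels are 10% and about 86.6%.

Identical firms tolerate more dispersion, because each has an equilibrium share below $1/n$.

**Proposition 2.** *A game with $n$ identical firms has a unique equilibrium for all common qualities and costs if and only if $\chi\le n$. With one nest per firm, this is $\delta(\kappa)\le\gamma(n-1)/n$.*

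This is the exact form of Gallego and Wang's Condition 2. Under the MNL model it replaces $\kappa\le n$ by $\kappa\le(\sqrt n+\sqrt{n-1})^2$.

### 3.2. Speed of the Tatonnement Process

In round $k$ of the tatonnement process, every firm chooses a best response to the prices $\mathbf p^{(k-1)}$. If $\mathbf p^{(k)}\to\mathbf p^*$, we call $\limsup_k\|\mathbf p^{(k)}-\mathbf p^*\|^{1/k}$ the *rate*.

**Theorem 2.** *Suppose $\chi\le2$, and let $s$ be the total market share at the equilibrium.*

*(a) From any initial prices, tatonnement converges to the equilibrium at a rate of at most $\chi s^2/(4-2s)<1$.*

*(b) The supremum of the rate over qualities, costs and initial prices is $\chi/2$.*

Gallego and Wang's Example 3 has $\chi\approx1.09$. With its sensitivities and nest coefficients, the rate is therefore below $0.55$ for all qualities and costs.

## 4. Multiple Equilibria

Let $\mathcal G(\gamma,\kappa)$ be the class of games in which each firm owns one nest, with coefficient $\gamma$ and sensitivity ratio at most $\kappa$. The numbers of firms and products, the qualities and the costs are arbitrary.

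### 4.1. Distance between Equilibria

Gallego and Wang show that all firms prefer the equilibrium with the highest prices. We measure how much can be at stake. Let $\Lambda(\gamma,\kappa)$ be the supremum, over $\mathcal G(\gamma,\kappa)$, of the ratio between one firm's profits at two equilibria of the same game.

**Theorem 3.** *Fix $\gamma\in(0,2)$. Then $\Lambda(\gamma,\kappa)\le\kappa^2e^\kappa$ for all $\kappa\ge1$, and*

$$\log\Lambda(\gamma,\kappa)=\min\{1,2-\gamma\}\,\kappa+O(\log\kappa)\qquad\text{as }\kappa\to\infty .$$

*Both statements also hold for the ratio of no-purchase probabilities. Three firms with at most two products each suffice for the lower bounds.*

### 4.2. Number of Equilibria

**Theorem 4.** *(a) If $\delta(\kappa)\le\gamma/2$, every game in $\mathcal G(\gamma,\kappa)$ has exactly one equilibrium.*

*(b) If $\gamma/2<\delta(\kappa)<\gamma$, some game in $\mathcal G(\gamma,\kappa)$ has at least three equilibria, and the number of equilibria is bounded by a constant depending only on $\gamma$ and $\kappa$.*

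*(c) If $\delta(\kappa)\ge\gamma$, then for every $n\ge2$ some game in $\mathcal G(\gamma,\kappa)$ with $n$ firms and at most two products per firm has at least $2n-1$ equilibria.*

**Table 1. Thresholds on $\kappa$**

| $\gamma$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| Gallego and Wang's Condition 2, two identical firms | 1.14 | 1.33 | 1.60 | 2 |
| Exact threshold for uniqueness in $\mathcal G(\gamma,\kappa)$ | 2.09 | 3 | 4.16 | 5.83 |
| Exact threshold for boundedly many equilibria | 3 | 5.83 | 13.93 | $\infty$ |

## 5. Discussion and Conclusion

When each nest has a single owner, the number $\chi$ decides whether uniqueness is guaranteed. If it is, $\chi$ also gives the worst-case rate of tatonnement. The test uses only sensitivities and nest coefficients, so one check covers every counterfactual change in costs or qualities. When the test fails, a particular market may still have a unique equilibrium, and Theorem 1(b) shows how large the total share of a second equilibrium must be.

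We have not made the constant in Theorem 4(b) explicit, and we do not know whether the growth in Theorem 4(c) can be faster than linear. Our results also do not cover nests that are shared by several firms, the setting of Garrido (2024).

## Appendix A: Three Equilibria under the MNL Model

**Example 1.** Two identical firms have $\gamma=1$, sensitivities $(1,6)$ and $e^{\tilde\alpha}=(1000,\,18400)$. Here $\Phi(\theta)=\theta$, so

$$A(\theta)=1000e^{-\theta}+18400e^{-6\theta},\qquad F(\theta)=1000e^{-\theta}+\tfrac{18400}{6}e^{-6\theta}.$$

By Lemma 1(b), a common adjusted markup $\theta>0$ is an equilibrium exactly when $g(\theta)=F(\theta)/\theta-A(\theta)$ equals 1. We have

$$g(0^+)=\infty,\qquad g(1/2)\approx-4.19,\qquad g(2/3)\approx3.95,\qquad g(1)<0.$$

Each of $(0,\frac12)$, $(\frac12,\frac23)$ and $(\frac23,1)$ therefore contains an equilibrium, although Gallego and Wang's Condition 1 holds.

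## Appendix B: Proofs

We use two operations on the qualities of firm $i$. Adding $t\beta_{lk}$ to every $\alpha_{lk}$ replaces $F_i(\phi)$ by $F_i(\phi-t)$. Adding $(\log K)/\gamma_l$ to every $\alpha_{lk}$ replaces $F_i$ by $KF_i$, and hence $a_i(H)$ by $Ka_i(H/K)$.

**Proof of Lemma 1.** (a) Problem (1) separates over nests, so consider one nest and drop its index. With $z_k=e^{\alpha_k-\beta_kp_k}$, the sum $\sum_k(p_k-c_k)z_k$ is strictly concave in $z$ and has partial derivatives $p_k-c_k-1/\beta_k$. Also, $S(\theta)$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. For each value of $S=\sum_kz_k$, the unique best prices therefore have a common adjusted markup, as Gallego and Wang found.

It remains to maximize $S(\theta)^\gamma(\theta+w(\theta)-\phi)$. Since $S'=-vS$ and $w'=wv-1$, the derivative is $\gamma vS^\gamma(\phi-\Phi(\theta))$. Because $\Phi(\theta)-\theta$ is bounded, the maximum is attained. Every maximizer has $\Phi(\theta)=\phi$ and value $S^\gamma w/\gamma$, and summing over nests gives $F_i=A_iW_i$.

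For $\phi$ in a bounded set, the maximizers lie in a compact set. By Danskin's theorem, the one-sided derivatives of $F_i$ are then the extreme values of $-A_i$ over the maximizers.

(b) The function $F_i$ is positive, continuous and decreasing, so the stated $\phi$ exists and is unique. Moreover $T_i/(A_i+B_i)\le\phi$ is equivalent to $T_i-\phi A_i\le\phi B_i$, and the same holds for equality.

(c) Let $\phi<\phi'$. By convexity, a nest's attraction at a maximizer for $\phi$ is at least its attraction at a maximizer for $\phi'$. The inequality is strict because $\Phi(\theta)\ne\Phi(\theta')$. Hence $\min\mathcal A_i(\phi)>\max\mathcal A_i(\phi')$.

It follows that $\phi\mapsto\mathcal A_i(\phi)+F_i(\phi)/\phi$ is a strictly decreasing correspondence on $(0,\infty)$ whose jumps are filled. It tends to $\infty$ as $\phi\to0$. It tends to $0$ as $\phi\to\infty$, since then all $\theta_l\to\infty$. This gives the unique pair and the stated monotonicity. Both $a_i(H)$ and $H-a_i(H)=F_i(\phi_i)/\phi_i$ are nondecreasing, so $a_i$ is continuous. Finally, $a_i\le\max\mathcal A_i(0)$. □

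**Proof of Lemma 2.** Part (a) follows from Lemma 1, using $A_iW_i=\phi_i(H-A_i)$. Conversely, let $H$ be a root at which each $a_i(H)$ is an endpoint of $\mathcal A_i(\phi_i(H))$. Choose maximizers with these attractions. Then $B_i=H-a_i=F_i(\phi_i)/\phi_i$, so they form an equilibrium. This proves (b).

For (c), take the smallest root $H$ in $(H',H'')$. Suppose some $a_i(H)$ is interior to $\mathcal A_i(\phi_i(H))$. Then $a_i$ has slope 1 near $H$. The other $a_j$ are strictly increasing and $n\ge2$, so $E$ is strictly decreasing near $H$. This contradicts $E<1$ on $[H',H)$. □

**Proof of Proposition 1.** (a) As $q_{\cdot|l}$ approaches a unit vector, $D_l\to\gamma_l>0$, so proper mixes exist. If $D_l\le0$ somewhere, then by continuity $D_l$ takes arbitrarily small positive values. Varying only $q_{\cdot|l}$ in a proper mix then makes (2) unbounded.

(b) Kantorovich's inequality says that $1\le wv\le(\kappa_i+1)^2/(4\kappa_i)$. The upper bound is approached by placing weight close to $1/2$ on each extreme sensitivity. Thus $d=1-1/(wv)$ ranges over an interval with closure $[0,\delta(\kappa_i)]$. The claim follows from $D=wv(\gamma_i-d)$ and $r_i=\gamma_i/(\gamma_i-d)$.

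(c) Here $D_l=\gamma_l$, so $r_i=\big(\sum_lx_l/(\gamma_l\beta_l)\big)\big(\sum_lx_l\gamma_l\beta_l\big)$. Apply Kantorovich's inequality again. □

**Proof of Lemma 3.** (a) We have $\Phi_l'=D_l/\gamma_l\ge0$. Since $\Phi_l$ is analytic and nonconstant, it is strictly increasing, and the maximizer is unique. At a proper mix, $\theta_l=\Phi_l^{-1}(\phi)$ is smooth, and

$$F_i'=-A_i,\qquad F_i''=\sum_{l\in N_i}\frac{\gamma_l^2v_lS_l^{\gamma_l}}{D_l}.$$

Hence $F_iF_i''=r_iA_i^2$. Differentiating $H=A_i+F_i/\phi$ gives $dH/d\phi=-F_i''-H/\phi$. Since $F_i/\phi=H-A_i$,

$$\frac{\phi F_i''}{H}=\frac{r_iA_i^2}{H(H-A_i)}=y_i .$$

Both formulas in (3) follow.

(b) The mix determines $w_l$ and $W_i$. Set $\phi=W_iQ/(1-Q)$ and $\theta_l=\phi-(1-1/\gamma_l)w_l$. Choose qualities so that

$$e^{\tilde\alpha_{lk}-\beta_{lk}\theta_l}=q_{k|l}\,(x_lQH)^{1/\gamma_l}.$$

These adjusted markups produce the given mix and the attraction $QH$. They satisfy $\Phi_l(\theta_l)=\phi$, so they are the maximizer at $\phi$. Finally, $F_i(\phi)/\phi=QHW_i/\phi=(1-Q)H$. □

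**Proof of Lemma 4.** For $j\ne i$ we have $Q_j\le s-Q_i$, so

$$\sum_{j\ne i}\sqrt{u(Q_j)}=\sum_{j\ne i}\frac{Q_j}{\sqrt{1-Q_j}}\le\sqrt{u(s-Q_i)} .$$

Row $i$ of $M$ therefore sums to at most $\chi\sqrt{u(Q_i)u(s-Q_i)}$, and $\lambda(M)$ is at most the largest row sum. With $P=Q_i(s-Q_i)$ we have $u(Q_i)u(s-Q_i)=P^2/(1-s+P)$. This increases in $P$, so it is largest at $Q_i=s/2$. Since $u(s/2)=s^2/(4-2s)$, (4) follows.

Let $\sigma=\sum_iy_i/(1+y_i)$ and $z_i=\sqrt{y_i}/(1+y_i)$. Then $(Mz)_i=z_i+(\sigma-1)\sqrt{y_i}$. If $\sigma\ge1$, then $z^\top Mz\ge z^\top z$, so $\lambda(M)\ge1$. □

**Proof of Theorem 1.** We prove (b). Part (a) follows from the case $s=1$, Lemma 2(c), and Case 1 below.

*Sufficiency.* Suppose $\chi u(s/2)\le1$. Every $\chi_i$ is finite, so all mixes are proper, $E$ is smooth, and roots correspond one to one to equilibria. The total share at a root is $1-1/H$. If it is below $s$, Lemma 4 gives $\lambda(M)<1$, and then (3) gives $E'(H)>0$. A smooth function whose derivative is positive at each of its zeros in an interval has at most one zero there. (Kolstad and Mathiesen 1987 use this kind of index argument for Cournot games.) Apply this to $E-1$ on $\{H>0:1-1/H<s\}$.

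*Necessity.* Suppose $\chi u(s/2)>1$, and fix any costs.

*Case 1: all firms are regular.* Relabel so that $\chi=\sqrt{\chi_1\chi_2}$. Choose proper mixes for all firms and a number $Q<s/2$ such that $r_1r_2u(Q)^2>1$. Put $Q_1=Q_2=Q$, and give any other firms positive shares with $\sum_iQ_i<s$. Apply Lemma 3(b) to each firm at $H^*=1/(1-\sum_iQ_i)$.

Then $H^*$ is a root, and hence an equilibrium. Since $y_1y_2>1$, we have $y_1/(1+y_1)+y_2/(1+y_2)>1$, so $E'(H^*)<0$. Lemma 2(c) gives one more equilibrium below $H^*$ and one above it. The two equilibria with $H\le H^*$ have total share below $s$.

*Case 2: some firm, say firm 1, is not regular.* Choose its qualities so that some nest $l$ has $D_l<0$ at $\theta_l=0$. Then $\Phi_l'(0)<0$.

We claim that $F_1$ has a kink. Otherwise the convex term of $F_1$ belonging to nest $l$ is continuously differentiable. Its maximizer $\theta_l(\phi)$ is then unique, continuous and increasing. It is also onto $\mathbb R$, since $\theta_l(\phi)-\phi$ is bounded. The identity $\Phi_l(\theta_l(\phi))=\phi$ now makes $\Phi_l$ increasing, a contradiction.

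Translate the kink to $0$, choose any qualities for the other firms, and call the resulting functions $F_i^\circ$. Pick $a_i^\circ\in-\partial F_i^\circ(0)$, in the interior for $i=1$. For small $\epsilon\in(0,1)$ set

$$Q_i=\frac{\epsilon a_i^\circ}{\epsilon a_i^\circ+F_i^\circ(0)},\qquad H^*=\frac1{1-\sum_jQ_j},\qquad F_i(\phi)=\frac{Q_iH^*}{a_i^\circ}F_i^\circ(\phi-\epsilon).$$

The two operations on qualities realize these $F_i$. We have $Q_iH^*\in\mathcal A_i(\epsilon)$ and $F_i(\epsilon)/\epsilon=(1-Q_i)H^*$. Thus $a_i(H^*)=Q_iH^*$ and $E(H^*)=1$.

Near $H^*$ the function $a_1$ has slope 1, so $E$ is strictly decreasing. Lemma 2(c) gives an equilibrium on each side of $H^*$. At any equilibrium $A_i\le\max\mathcal A_i(0)=O(\epsilon)$, so both have total share below $s$ when $\epsilon$ is small. □

**Proof of Proposition 2.** Suppose $\chi\le n$. The functions $a_i$ coincide, so at a root all firms have the same share $Q<1/n$ and the same $y<\chi u(1/n)\le1/(n-1)$. Then $E'=1-ny/(1+y)>0$ at every root, which gives uniqueness.

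Suppose $\chi>n$. If the firms are regular, repeat Case 1 with a common mix having $r>n$ and a common share close to $1/n$. Then $y>1/(n-1)$ and $E'(H^*)<0$. If they are not regular, repeat Case 2 with the same qualities and the same $a^\circ$ for all firms. □

**Proof of Theorem 2.** (a) In terms of attractions, the process is $A_i\leftarrow b_i(1+\sum_{j\ne i}A_j)$, where $b_i(H-a_i(H))=a_i(H)$. By (3), $b_i$ is smooth with derivative $y_i>0$. It is bounded by $-F_i'(0)$.

After one round, the process is a continuous monotone map of the box $\prod_i[0,-F_i'(0)]$ into itself. As in Milgrom and Roberts (1990), the orbits of the bottom and top corners converge monotonically to fixed points and enclose every other orbit. Fixed points are equilibria, so by Theorem 1 all orbits have the same limit $\mathbf A^*$.

The Jacobian at $\mathbf A^*$ has zero diagonal and entries $y_i$ elsewhere in row $i$. It is similar to $M$ through $\operatorname{diag}(\sqrt{y_i})$. The rate of a convergent smooth iteration is at most the spectral radius of its Jacobian at the limit, when that radius is below 1 (Ortega and Rheinboldt 1970, §10.1). Best-response prices are smooth in $B_i$, so (4) proves (a).

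(b) By (a), the rate is at most $\chi/2$. Relabel so that $\chi=\sqrt{\chi_1\chi_2}$. Use Lemma 3(b) as in Case 1 to obtain an equilibrium with $Q_1=Q_2$ close to $1/2$ and $r_1r_2$ close to $\chi^2$. Then $\sqrt{y_1y_2}$ is close to $\chi/2$.

Start from prices so high that $A_i^{(0)}<A_i^*$ for all $i$. The errors $e_i^{(k)}=A_i^*-A_i^{(k)}$ stay positive, and $e_1^{(k+2)}\ge(y_1y_2-o(1))e_1^{(k)}$. Attractions are locally Lipschitz in prices, so the rate is at least $\sqrt{y_1y_2}$. □

In the remaining proofs we rescale each firm's unit of money so that its sensitivities lie in $[1,\kappa]$. This multiplies its profit by a constant. Then $w\in[1/\kappa,1]$, and $F_i(\phi)/a\in[1/(\gamma\kappa),1/\gamma]$ for all $a\in\mathcal A_i(\phi)$. In particular, $\log F_i$ is $\gamma\kappa$-Lipschitz. For any $H$, with $Q=a_i(H)/H$, we have $\phi_i(H)\le Q/(\gamma(1-Q))$, and therefore

$$\sup_h a_i(h)\le\gamma\kappa F_i(0)\le\kappa\,e^{\kappa Q/(1-Q)}\,a_i(H). \tag{5}$$

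**Proof of Theorem 3.** *Upper bound.* Take two equilibria with $H'<H$, and mark the quantities of the first with primes. Then $\phi_i'\ge\phi_i$. (If $H'=H$, all the ratios equal 1.)

First consider a firm with $Q_i'\le1/2$. By (5), $A_i/A_i'\le\kappa e^\kappa$.

When $1<\gamma<2$ there is a second bound. From $\theta=\phi-(1-1/\gamma)w$, together with $\phi>0$ and $\phi'\le w'/\gamma$, we get $\theta>-w$ and $\theta'\le2/\gamma-1$. The latter gives $S(\theta')\ge S(0)e^{-\kappa(2/\gamma-1)}$.

Suppose $\theta<0$. The products with $1/\beta_k\ge w/2$ have total conditional probability at least $w/2\ge1/(2\kappa)$, and they satisfy $\beta_k|\theta|\le2$. Hence

$$\frac{S(0)}{S(\theta)}=\sum_kq_ke^{-\beta_k|\theta|}\ge\frac1{2e^2\kappa}.$$

This lower bound is trivial if $\theta\ge0$. Thus $A_i/A_i'\le(2e^2\kappa)^\gamma e^{(2-\gamma)\kappa}$.

Let $R$ be the smallest of the bounds that apply. At most one firm has $Q_i'>1/2$. For that firm $B_i/B_i'\le R$, and $A_i=\phi_iB_i/W_i$ gives $A_i/A_i'\le\kappa R$. Consequently $H/H'\le\kappa R$, and for every firm

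$$1\le\frac{\phi_i'}{\phi_i}=\frac{F_i(\phi_i')}{F_i(\phi_i)}\cdot\frac{B_i}{B_i'}\le\kappa R .$$

*Lower bound.* Let $\kappa$ be large, and set

$$\tau=\frac{\min\{1,2-\gamma\}-1/\kappa}{\gamma}>0,\qquad \mu=\frac{e^{(\kappa-1)\tau}}{\kappa},\qquad\bar\phi=\frac{1-1/\kappa}{\gamma},\qquad\underline\phi=\frac3{\gamma\kappa}.$$

Consider the two-product nest with $S(\theta)=e^{-\theta}+\mu e^{-\kappa\theta}$, and let $F$ be its function (1).

At $\bar\phi$, every maximizer has $\theta=\bar\phi+(1/\gamma-1)w\ge\tau$. Hence $q_2/q_1\le1/\kappa$, so $w\ge\kappa/(\kappa+1)>\gamma\bar\phi$. That is, $W>\bar\phi$. Also $S\le2$, so $A\le4$ and $F(\bar\phi)/\bar\phi\le8$.

At $\underline\phi$, the trial value $\theta=\underline\phi$ shows that $F(\underline\phi)\ge\mu^\gamma/(e^3\kappa)$. Every maximizer has $S^\gamma\ge\gamma F(\underline\phi)$, so $S$ is exponentially large in $\kappa$. It also has $\theta\ge-1$, so $q_1\le e/S\le1/\kappa$. Thus $w\le2/\kappa$, and $W<\underline\phi$.

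Give two firms this nest, with $F$ scaled by a factor $K$. For this duopoly, $E=KA(W/\phi-1)$ at $H=K(A+F/\phi)$. Let $H_1<H_2$ correspond to maximizers at $\bar\phi$ and $\underline\phi$ respectively. For large $K$,

$$E(H_1)>2,\qquad E(H_2)<0,\qquad H_1\le12K,\qquad H_2\ge\frac{K\gamma\mu^\gamma}{3e^3}.$$

Add a third firm with one product of sensitivity 1 and $F_3(\phi)=\epsilon e^{-\gamma\phi}$, where $\epsilon$ is small. It lowers $E$ by at most $\gamma\epsilon<1$. By Lemma 2(c) there are equilibria with $H'<H_1$ and $H>H_2$. Therefore

$$\log(H/H')\ge\gamma\log\mu-O(1)=\min\{1,2-\gamma\}\kappa-O(\log\kappa).$$

The third firm earns $\phi_3=\epsilon e^{-\gamma\phi_3}/B_3\le\epsilon$ at any equilibrium. Its profit ratio is thus at least $e^{-\gamma\epsilon}(H-\gamma\epsilon)/H'$, which exceeds $H/(2H')$ for small $\epsilon$. □

**Proof of Theorem 4.** Part (a) and the first claim of (b) follow from Theorem 1 and Proposition 1(b).

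(b) We show that the equilibria are zeros of a holomorphic function that obeys uniform bounds. All constants below depend only on $\gamma$ and $\kappa$, and $C$ may change from line to line.

Every $\chi_i$ is at most $\bar\chi=\gamma/(\gamma-\delta(\kappa))<\infty$. Suppose a game has more than one equilibrium. Then $E'(H_0)\le0$ at some root $H_0$. By Lemma 4 and the identity $u(Q)u(1-Q)=Q(1-Q)$, some firm $j$ has $Q_j(1-Q_j)\ge\bar\chi^{-2}$ at $H_0$. Hence $1-Q_i\ge\bar\chi^{-2}$ for every firm $i$. Lemma 2(a) and (5) now give

$$\sum_i\phi_i(H_0)\le C,\qquad \sup_ha_i(h)\le Ca_i(H_0). \tag{6}$$

Put $H=H_0e^t$, and define

$$\Omega(t)=\frac{1-E(H)}{H}=\frac{e^{-t}}{H_0}-1+\sum_i\frac{\phi_i}{\phi_i+W_i}.$$

The equilibria correspond to the real zeros of $\Omega$. Here $\gamma<2\delta(\kappa)<2$, so by Theorem 3 these zeros lie in $[-L,L]$ for a constant $L$. By (6), $\Omega(t)\le Ce^{-t}-1$, so we may enlarge $L$ to have $\Omega(L)\le-1/2$. By (3) and (6), $\sum_i\phi_i\le C$ on $[-L,L]$.

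Fix a firm and a point $t_0\in[-L,L]$, and let $\theta_0$ be the firm's adjusted markup there. By (3),

$$\frac{d\theta}{dt}=-\frac{\gamma\phi}{D(1+y)},\qquad\text{where }\ \phi=\Phi(\theta),\quad W=\frac w\gamma,\quad y=\frac{\gamma wv}{D}\cdot\frac{\phi^2}{W(\phi+W)}. \tag{7}$$

For complex $\theta$ with $|\theta-\theta_0|\le1/(2\kappa)$, the ratio $S(\theta)/S(\theta_0)=\sum_kq_k(\theta_0)e^{-\beta_k(\theta-\theta_0)}$ is within $e^{1/2}-1<2/3$ of 1. So $w$, $v$ and $\phi$ are holomorphic and bounded by a constant on this disc, whatever the number of products.

At $\theta_0$ we have $D\ge\gamma/\bar\chi$, $\phi+W\ge W\ge1/(\gamma\kappa)$ and $1+y\ge1$. Apply Cauchy's estimates first to $D$, $W$ and $\phi+W$, and then to $1+y$. On a smaller disc of constant radius, each of these four functions keeps at least half of its modulus at $\theta_0$.

The right side of (7) is therefore holomorphic and bounded by a constant on that smaller disc. By the existence theorem for holomorphic differential equations, $\theta(t)$ extends to $|t-t_0|<\eta$, with values in that disc, for a constant $\eta>0$. There $|d\phi/dt|\le2|\phi|$, so $|\phi(t)|\le e^{2\eta}\phi(t_0)$. It follows that $|\phi/(\phi+W)|\le C\phi(t_0)$.

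Extensions on overlapping discs agree, since they agree on a real segment. Summing over firms, $\Omega$ is holomorphic on the complex $\eta$-neighborhood $U$ of $[-L,L]$, with $|\Omega|\le C$ on $U$ and $|\Omega(L)|\ge1/2$.

Such functions have a uniformly bounded number of zeros in $[-L,L]$. Otherwise, Montel's theorem gives a sequence of them whose zero counts tend to infinity and which converges locally uniformly on $U$. The limit is nonzero at $L$, so it has finitely many zeros in $[-L,L]$. Hurwitz's theorem then bounds the zero counts along the sequence, a contradiction.

(c) Choose $\kappa_0\le\kappa$ with $\delta(\kappa_0)=\gamma$. By the proof of Proposition 1(b), a firm with sensitivities $(1,\kappa_0)$ is regular and has proper mixes with arbitrarily large $r$. Let firm 1 sell a single product, so that $a_1'>0$ everywhere. All other firms will have sensitivities $(1,\kappa_0)$.

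We prove the following for every $n\ge1$, by induction. There are $n$ such firms, a level $\ell>0$, and points $h_0<\dots<h_{2n-1}$ at which $E-\ell$ has the alternating signs $-,+,\dots,-,+$.

For $n=1$ this holds because $E=H-a_1$ is positive and strictly increasing. Given $n$ firms, choose $H^*\in(h_0,h_1)$ with $E(H^*)=\ell$. For any small $\epsilon>0$, Lemma 3 supplies a new firm with

$$a_{n+1}(H^*)=\epsilon H^*,\qquad a_{n+1}'(H^*)>1-a_1'(H^*),$$

by choosing a mix with $r$ large enough. By (5), $\sup a_{n+1}=O(\epsilon)$, uniformly in that mix.

Put $\tilde E=E-a_{n+1}$ and $\tilde\ell=\ell-\epsilon H^*$. For small $\epsilon$, we have $\tilde\ell>0$, and $\tilde E-\tilde\ell$ has the old signs at all the $h_j$. It also vanishes at $H^*$. The function $H-a_1-a_{n+1}$ has negative derivative at $H^*$, and the remaining $a_i$ are increasing. So $\tilde E-\tilde\ell$ is positive just to the left of $H^*$ and negative just to the right. Inserting two such points between $h_0$ and $h_1$ completes the induction.

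Finally, scale every $F_i$ by $1/\ell$. This replaces $E(H)$ by $E(\ell H)/\ell$, so there are at least $2n-1$ roots. By Lemmas 2(b) and 3(a), each root is an equilibrium. □

## References

Berry, S. 1994. Estimating discrete-choice models of product differentiation. *RAND J. Econom.* **25**(2) 242–262.

Chen, B., J. Jiang, S. Jasin. 2026. Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Sci.* **13**(7) 492–498.

Gallego, G., W. T. Huh, W. Kang, R. Phillips. 2006. Price competition with the attraction demand model: Existence of unique equilibrium and its stability. *Manufacturing Service Oper. Management* **8**(4) 359–375.

Gallego, G., R. Wang. 2012. Multi-product price optimization and competition under the nested logit model with product-differentiated price sensitivities. Working Paper 2012-1, Center for Pricing and Revenue Management, Columbia University. Journal version: *Oper. Res.* **62**(2) 450–461, 2014.

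Garrido, F. 2024. An aggregative approach to price equilibrium among multi-product firms with nested demand. *RAND J. Econom.* **55**.

Kolstad, C. D., L. Mathiesen. 1987. Necessary and sufficient conditions for uniqueness of a Cournot equilibrium. *Rev. Econom. Stud.* **54**(4) 681–690.

Konovalov, A., Z. Sándor. 2010. On price equilibrium with multi-product firms. *Econom. Theory* **44**(2) 271–292.

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing Service Oper. Management* **13**(4) 549–563.

Milgrom, P., J. Roberts. 1990. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* **58**(6) 1255–1277.

Morrow, W. R., S. J. Skerlos. 2010. On the existence of Bertrand-Nash equilibrium prices under logit demand. arXiv:1012.5832.

Nocke, V., N. Schutz. 2018. Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* **86**(2) 523–557.

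Ortega, J. M., W. C. Rheinboldt. 1970. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press.

Pham, H. G., T. Mai. 2026. Constrained nested-logit pricing: An exact reformulation and global optimization method. arXiv:2611.09023.

Rayfield, W. Z., P. Rusmevichientong, H. Topaloglu. 2015. Approximation methods for pricing problems under the nested logit model with price bounds. *INFORMS J. Comput.* **27**(2) 335–357.

Selten, R. 1970. *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie*. Springer.
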